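# Spatial Adaptivity of Regularized Ranking With Multiscale Kernels and Learned Sample Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sums of Gaussian kernels were brought into least square ranking in order to learn nonflat targets. With a fixed kernel the method is linear in the labels, and is therefore polynomially suboptimal for such targets. We show that weighting the training examples removes this obstruction, and we determine how many widths this takes. We work on the torus, with uniform test inputs, Gaussian noise, and weights chosen before the labels of the final fit are drawn. First, one fixed multiscale kernel, with weights computed from a pilot sample, attains the ideal risk of local coefficient selection for every bounded target, up to logarithms. Second, on Besov balls with $1\le p<2$ and $s>d/p$, we find the exact rate exponent for $l$ widths, for both passive and actively chosen inputs. The lower bounds let the kernel, the weights and the active inputs depend on the target, and require an effective regularization parameter of at least $\exp(-\ln^2m)$, where $m$ is the sample size. With one width, no such weighting or sampling improves the linear exponent. Order $\ln\ln m$ widths are necessary and sufficient for the minimax rate up to logarithms. All rates concern the $L^2$ error of the score with its fitted offset. The upper bounds also hold for the excess ranking risk.**

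***Index Terms*— Active sampling, Besov space, learning rate, multiscale kernel, ranking, sample weights, spatial adaptivity.**

## I. Introduction

Least square ranking fits a score function whose differences predict differences of labels. Zhou, Chen, Lan and Pan [1] placed this method in a sum of reproducing kernel Hilbert spaces (RKHSs) of Gaussians, following work on regression [2], [3]. Their aim was to learn *nonflat* targets, which are smooth in some places and steep in others. Their error bound does not separate several widths from one. They close by asking for a sampling method that picks out the important examples.

There is a classical obstacle to their aim. With a fixed kernel, the estimator is linear in the labels. Linear estimators miss the minimax rate by a power of the sample size on Besov balls with $p<2$, the standard model of spatial inhomogeneity [4]. This fact underlies well-known limitations of kernel methods and Gaussian process priors [5], [6]. The usual remedies change the estimator. They threshold wavelets [7], select local bandwidths [8], choose centers and widths adaptively [9]–[11], or use nonstationary kernels [12].

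Here we keep the translation-invariant kernel, the hypothesis space and the quadratic penalty. We change only the weights of the examples and, optionally, where labels are requested. Silverman [13] showed that the local bandwidth of a smoothing spline depends on the density of the data. Davies and Meise [14] used this effect in a univariate spline smoother with data-driven weights, and theirs is the closest earlier idea. Adaptive sampling has been analyzed for tree and wavelet estimators [15], [16]. To our knowledge, neither the attainable rates on inhomogeneous classes nor the limits of weighting and sampling were known for multiscale kernels.

Our setting is the torus with uniform test inputs and Gaussian noise. The weights may not depend on the noise in the labels that they multiply, and the effective regularization parameter is at least $\exp(-\ln^2m)$. The contributions are as follows.

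1) One fixed multiscale kernel, with learned weights, satisfies an oracle inequality for every bounded target. In particular, it attains $m^{-2s/(2s+d)}$ up to logarithms on all Besov balls with $1\le p\le2$ and $s>d/p$, without knowing $s$ or $p$.
2) For $1\le p<2$ and $s>d/p$, we determine the best $L^2$ rate with $l$ widths up to logarithms, under passive and under active sampling. Active sampling gives a strictly better exponent exactly when $l\ge2$.
3) The lower bounds hold even for an oracle that knows the target. Thus a single Gaussian stays at the linear exponent however its data are weighted or placed.

Section II gives the algorithm, Section III states the error analysis, and Section IV concludes. The proofs are in the appendices.

## II. Weighted Multiscale Ranking Algorithm

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the sup-norm distance $\operatorname{dist}$ and Lebesgue measure $|\cdot|$. A label at $x$ is $y=f_\rho(x)+\epsilon$, where $\|f_\rho\|_\infty\le M$ and the noise variables are independent and standard normal. For uniform test inputs, the ranking risk $\mathcal E(f)=E(y-y'-(f(x)-f(x')))^2$ satisfies
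$$\mathcal E(f)-\mathcal E(f_\rho)=2\operatorname{Var}(f-f_\rho)\le2\|f-f_\rho\|_2^2.\tag{1}$$

Put $L=\ln^2m$ and $T=\lceil L^2\rceil$. Constants $c,C>0$ may depend on $d$, $M$ and the Besov parameters, but never on $m$ or on the number of widths. We write $A\lesssim B$ for $A\le L^CB$. Throughout, $m$ exceeds a constant of the same kind.

For $0<\sigma\le1$, the periodized Gaussian and its Fourier coefficients are
$$G_\sigma(x)=\sum_{k\in\mathbb Z^d}e^{-|x+k|^2/\sigma^2},\qquad \widehat G_\sigma(k)=\pi^{d/2}\sigma^de^{-\pi^2\sigma^2|k|^2}.$$
Note that $G_\sigma(0)\le C$. The RKHS norm of a kernel $K$ is written $\|\cdot\|_K$.

### A. Weighted Regularization Scheme

*Definition 1:* A *configuration with $l$ widths* consists of inputs $x_1,\dots,x_N$, weights $w_i\in[0,1]$ that are not all zero, and a kernel
$$K=\sum_{t=1}^lc_tG_{\sigma_t},\qquad 0<\sigma_t\le1,\quad c_t>0,\quad\sum_tc_t\le e^L.$$
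It may be random and may depend on $f_\rho$, but it must be independent of the noise in $y_1,\dots,y_N$. It is *passive* ($\nu=1$) if the inputs are $m$ independent uniform points. It is *active* ($\nu=2$) if the inputs are arbitrary, with repetitions allowed, and $N\le2m$.

Given a configuration, minimize over $f=\sum_tf_t$ the objective
$$\frac1{2\sum_iw_i}\sum_{i,j}w_iw_j\big(y_i-y_j-(f(x_i)-f(x_j))\big)^2+\sum_t\frac{\|f_t\|_{G_{\sigma_t}}^2}{c_t}.\tag{2}$$
Equal weights give the algorithm of [1]. The first term of (2) equals $\min_b\sum_iw_i(y_i-f(x_i)-b)^2$. We output the minimizer together with its offset,
$$F=b+\sum_tf_t.$$
The ranking does not depend on $b$. Only the products $c_tw_i$ matter in (2), so the bound $e^L$ is a floor on the effective regularization parameter.

Write $\|v\|_w^2=\sum_iw_iv_i^2$, and identify a function with its values at the inputs when needed. Let $K'$ be the sum of some of the terms of $K$. Its *smoother* $S$ maps $v\in\mathbb R^N$ to the minimizer of $\|v-g\|_w^2+\|g\|_{K'}^2$. Put $S(x,j)=(Se_j)(x)$.

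*Lemma 1:* The function $F$ is linear in $y$, and $f_t=c_t\sum_i\alpha_iG_{\sigma_t}(\cdot-x_i)$ with $\sum_i\alpha_i=0$. Moreover, $\|F-b\|_K\le|y|$. Let $u$ be $b$ plus the components $f_t$ that do not belong to $K'$. Then $\|u\|_\infty+\|F\|_\infty\le Ce^{L/2}|y|$ and
$$F=u+S(y-u).\tag{3}$$
Finally,
$$\|v-Sv\|_w^2+\|Sv\|_{K'}^2\le\min\{\|v\|_w^2,\|v\|_{K'}^2\},\tag{4}$$
where the second bound applies when $v$ is in the RKHS of $K'$.

### B. Learning the Weights

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and $0$ outside $[-2,2]^d$. Let $P_j$ be the Fourier multiplier $\chi(k/2^j)$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$, and let $\psi_j$ be the convolution kernel of $\Delta_j$. Let $\mathcal D_j$ be the family of dyadic cells of side $2^{-j}$, and define the local coefficients
$$\theta_Q=\|\Delta_jf_\rho\|_{L^2(Q)},\qquad Q\in\mathcal D_j.$$
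Let $J$ be the largest integer with $2^{Jd}\le m/L^2$. Put $\tau=\sqrt{L/m}$ and $\Gamma=m^{10}$.

**Algorithm 1**

**Require:** A mode $\nu\in\{1,2\}$, budgets $k_1,\dots,k_{l-1}\in[1,\infty]$, and dyadic widths $\sigma_t=2^{-j_t}\in[L^22^{-J},1]$ with $\sigma_t/\sigma_{t+1}\ge\ln m$.

1) *Pilot.* Draw $m$ uniform examples $(\tilde x_i,\tilde y_i)$. For $j\le J$ and $Q\in\mathcal D_j$, let $\tilde\theta_Q$ be the $L^2(Q)$ norm of $m^{-1}\sum_i\tilde y_i\psi_j(\cdot-\tilde x_i)$. Call $Q$ *significant* if $\tilde\theta_Q>2\tau$.

2) *Marking.* For $Q\in\mathcal D_{j_t}$, let $e_t(Q)^2$ be the sum of $\tilde\theta_{Q'}^2$ over significant $Q'\subsetneq Q$. At each level $t<l$, mark the cells with $e_t(Q)>0$, keeping at most $\lfloor k_t\rfloor$ with the largest scores. Let $Z_t$ be the set of centers of the cells marked at levels $t,\dots,l-1$.

3) *Weights.* With $D_t=L^4\sigma_t$ and $\operatorname{dist}(x,\emptyset)=\infty$, set
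$$\eta_t(x)=\min\Big\{1,\Big(3-\frac{\operatorname{dist}(x,Z_t)}{D_t}\Big)_+\Big\},\qquad w(x)=\Gamma^{1-l+\sum_{t<l}\eta_t(x)},\qquad c_t=\Gamma^{l-t+1/2}.$$

4) *Sampling.* Draw $m$ fresh uniform examples. Put $U_1=\mathbb T^d$ and $U_{t+1}=\{x:\operatorname{dist}(x,Z_t)\le4D_t\}$. If $\nu=2$, then for each $t\le l$ request $\lfloor m/(lm_t)\rfloor$ further labels at each of the $m_t$ inputs in $U_t$. Divide $w(x_i)$ equally among the labels at $x_i$.

**Return** $F$ from (2).

Since $l\le1+\ln m/\ln\ln m$, we have $\sum_tc_t\le e^L$. The algorithm therefore produces a configuration in the sense of Definition 1. Its kernel does not depend on the data, and the pilot influences the fit only through the sets $Z_t$. A width is switched on where $c_tw(x)$ is large. The ramps $\eta_t$ keep heavily weighted noise from spreading into lightly weighted regions.

## III. Generalization Error Analysis

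Two facts drive both the upper and the lower bounds. They are proved in Appendix A.

*Lemma 2 (Locality):* For any configuration, if all widths of $K'$ are at most $\sigma\le1$, then
$$|S(x,j)|\le e^{-L^2}\quad\text{whenever }\operatorname{dist}(x,x_j)\ge L^3\sigma.$$

*Lemma 3 (Flatness):* Suppose that all widths of $K'$ are at least $H$. On a cube of side $H$, every $g$ differs from its Taylor polynomial of degree less than $T$ at the center by at most $e^{-L^2}\|g\|_{K'}$.

Lemma 2 imposes no regularity on the inputs or the weights. Its proof adapts the conjugation argument of Combes and Thomas [17].

Let $V_t$ be the union of the unmarked cells in $\mathcal D_{j_t}$, so that $V_l=\mathbb T^d$. The next bound is proved in Appendix B.

*Proposition 1:* Conditionally on the pilot, Algorithm 1 satisfies
$$E\|F-f_\rho\|_2^2\lesssim\sum_{t=1}^l\|f_\rho-P_{j_t}f_\rho\|_{L^2(V_t)}^2+\frac1m\sum_{t=1}^l|U_t|^\nu\sigma_t^{-d}.$$

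As in [7], the benchmark for spatial adaptivity is the ideal risk of keeping or discarding each local coefficient:
$$\mathcal I_m(f_\rho)=\frac1m+\sum_{j\ge0}\sum_{Q\in\mathcal D_j}\min\Big\{\theta_Q^2,\frac1m\Big\}.$$
For $1\le p\le2$ and $s>d/p$, let $\mathcal B$ be the Besov ball of continuous functions with $\|\Delta_jf\|_p\le2^{-js}$ for all $j$. Put
$$a=d\Big(\frac1p-\frac12\Big),\qquad\delta=s-a>\frac d2,\qquad R_\infty=m^{-2s/(2s+d)}.$$
The minimax rate on $\mathcal B$ is $R_\infty$ [4]. Active sampling does not improve it, since $\mathcal B$ contains a Hölder ball [15].

*Theorem 1:* Run Algorithm 1 with $\nu=1$, all $k_t=\infty$, and all the widths $\sigma_t=2^{-(t-1)\lceil\log_2\ln m\rceil}$ that are at least $L^22^{-J}$. For every measurable $f_\rho$ with $\|f_\rho\|_\infty\le M$,
$$E\|F-f_\rho\|_2^2\lesssim\mathcal I_m(f_\rho).$$
In particular, $\sup_{f_\rho\in\mathcal B}E\|F-f_\rho\|_2^2\lesssim R_\infty$ for all $1\le p\le2$ and $s>d/p$.

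We next limit the number of widths. Assume $1\le p<2$, so that $a>0$, and define
$$\gamma_{l,\nu}=\frac{a}{1+\frac{\nu\delta}{a}\sum_{i=0}^{l-2}(\nu s/a)^i},\qquad r=s-\gamma_{l,\nu},\qquad R_{l,\nu}=m^{-2r/(2r+d)}.\tag{5}$$
Thus $\gamma_{1,\nu}=a$, $\gamma_{l,1}=s(a/s)^l$, and $\gamma_{l,2}<\gamma_{l,1}$ for $l\ge2$. We allow any $l\ge1$ with
$$\gamma_{l,\nu}\ln m\ge20a(2s+d)\ln\ln m.\tag{6}$$
Every fixed $l$ satisfies (6) for large $m$.

*Theorem 2:* Let $1\le p<2$, $s>d/p$, $\nu\in\{1,2\}$, and assume (6). With $l$ widths and budgets that depend only on $m,l,\nu,s,p,d$, Algorithm 1 satisfies
$$\sup_{f_\rho\in\mathcal B}E\|F-f_\rho\|_2^2\lesssim R_{l,\nu}.$$

Theorems 1 and 2 are proved in Appendix C. By (1), they also bound the excess ranking risk. The converse rests on the following proposition, proved in Appendix D. It shows that a gap between the widths cannot be repaired by weights or inputs.

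*Proposition 2:* Fix a configuration with no width in $(\sigma,H)$, where $\sigma\le HL^{-10}$ and $H\le1/3$. Let $Q$ be a closed cube of side $H$ that contains at most $\bar n$ inputs, with $\bar n>0$. Suppose that on $Q$ the target is a cosine of amplitude $A$ and period $H/T$ in the first coordinate. Then
$$E\|F-f_\rho\|_{L^2(Q)}^2\ge L^{-C}|Q|\min\Big\{A^2,\frac{|Q|}{\bar n\sigma^d}\Big\}-\frac{|Q|}{m^2}.$$

*Theorem 3:* Under the assumptions of Theorem 2, there is one target $f_\rho\in\mathcal B$, depending only on $m,l,\nu,s,p,d$, such that every configuration of mode $\nu$ with at most $l$ widths satisfies
$$E\|F-f_\rho\|_2^2\gtrsim R_{l,\nu}.$$

The proof is in Appendix E. Together, Theorems 2 and 3 determine the number of widths needed.

*Corollary 1:* Let $1\le p<2$ and $s>d/p$, and put $l_\nu=\ln\ln m/\ln(\nu s/a)$. In mode $\nu$, Algorithm 1 attains $R_\infty$ on $\mathcal B$ up to logarithms with $(1+o(1))l_\nu$ widths. For fixed $\varepsilon>0$, configurations with at most $(1-\varepsilon)l_\nu$ widths lose more than any power of $\ln m$ in worst-case $L^2$ error.

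*Proof:* By (5), $\gamma_{l,\nu}\asymp(\nu s/a)^{-l}$ and $\ln(R_{l,\nu}/R_\infty)\asymp\gamma_{l,\nu}\ln m$. The largest $l$ satisfying (6) is $(1+o(1))l_\nu$, and for it $\gamma_{l,\nu}\ln m\le C\ln\ln m$. If $l\le(1-\varepsilon)l_\nu$, then $\gamma_{l,\nu}\ln m\ge c(\ln m)^\varepsilon$. Apply Theorems 2 and 3. ■

*Remark 1:* Several widths do not help if the configuration is chosen without information on the target. We recall the classical argument [4]. Take $h=m^{-1/(2\delta+d)}$ and $k\asymp h^{-d}$ smooth orthonormal bumps $\phi_i$ on disjoint cubes of side $h$, so that $ch^\delta\phi_i\in\mathcal B$. Write $\langle F,\phi_i\rangle=g_i\cdot y$. At least half of the cubes contain at most $4m/k$ inputs. For each of these, either $g_i\cdot\phi_i\le1/2$, which gives squared bias $ch^{2\delta}$ at the $i$th target, or $|g_i|^2\ge c/m$, which adds to the variance at every target. Averaging over the targets gives error at least $c\min\{h^{2\delta},k/m\}\asymp R_{1,\nu}$.

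For example, take $d=p=1$ and $s=2$. The best exponents of $1/m$ are as follows.

| Choice of weights and inputs | $l=1$ | $l=2$ | $l=3$ | $l\to\infty$ |
|---|---|---|---|---|
| Independent of the target | $3/4$ | $3/4$ | $3/4$ | $3/4$ |
| Learned weights, passive inputs | $3/4$ | $15/19$ | $63/79$ | $4/5$ |
| Learned weights, active inputs | $3/4$ | $27/34$ | $219/274$ | $4/5$ |

*Remark 2:* The pilot is ordinary thresholding [7] and could itself be turned into a near-minimax estimator. What is new is the rate of the kernel scheme (2) and the matching limits on it. The geometric spacing of the exponents of the optimal widths in Appendix C resembles the batch grids of [19].

## IV. Conclusion

In the model studied here, multiscale kernels do have the advantage on nonflat targets that motivated [1], once the examples are weighted according to the target. Neither ingredient improves the linear exponent alone. Together they give ideal spatial adaptation up to logarithms, and (5) gives the value of each additional width.

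Three restrictions remain.

1) *Other domains and losses:* The upper bounds use the torus and uniform inputs. The lower bound is for the $L^2$ error with the offset included, and we do not claim it for the shift-invariant risk in (1).
2) *Reuse of labels:* Theorem 3 does not cover weights or inputs that depend on the labels of the final fit.
3) *Moderate weights:* Algorithm 1 uses weights whose ratio can reach $m^{10(l-1)}$. Whether unweighted sampling attains $R_{l,2}$ is open.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1:* Minimizing the penalty in (2) over decompositions of $f$ gives $\|f\|_K^2$. The normal equations give the stated form of $f_t$, with $\alpha_i=w_i(y_i-F(x_i))$ and $\sum_i\alpha_i=0$. Comparison with $f=0$ and $b=0$ gives $\|F-b\|_K\le|y|$. The same bound holds for any partial sum of the components, in the norm of its own kernel.

The sup-norm bounds follow because $K(0)\le Ce^L$ and $b$ is a weighted mean of the residuals of $\sum_tf_t$. Holding $u$ fixed and minimizing over the other components gives (3). Comparison with $g=0$ and $g=v$ gives (4). ■

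*Proof of Lemma 2:* Extend the inputs and weights periodically to $\mathbb R^d$. Let $g_\varsigma(x)=e^{-|x|^2/\varsigma^2}$, and let $k'=\sum_tc_tg_{\sigma_t}$, summed over the widths of $K'$. For $\zeta\in\mathbb C^d$, define an operator on $\ell^2$ of the extended inputs by
$$(A_\zeta)_{ij}=\delta_{ij}+\sqrt{w_iw_j}\,k'(x_i-x_j)e^{\zeta\cdot(x_i-x_j)}.$$
By the Schur test it is bounded and entire in $\zeta$. It is unitarily equivalent to $A_v$ with $v=\operatorname{Re}\zeta$. Suppose that $|v|<\kappa:=1/(2\sigma\sqrt L)$.

We have
$$g_\varsigma(x)e^{v\cdot x}=e^{\varsigma^2|v|^2/4}g_\varsigma(x-\varsigma^2v/2),\qquad g_\varsigma(x)=\int e^{i\xi\cdot x}p_\varsigma(\xi)\,d\xi,$$
where $p_\varsigma(\xi)=(\varsigma^2/4\pi)^{d/2}e^{-\varsigma^2|\xi|^2/4}$. For finitely supported $z$, the real part of the quadratic form of this kernel is therefore
$$e^{\varsigma^2|v|^2/4}\int\Big|\sum_jz_je^{-i\xi\cdot x_j}\Big|^2\cos(\varsigma^2\xi\cdot v/2)\,p_\varsigma(\xi)\,d\xi.$$
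For $\varsigma\le\sigma$, the cosine can be negative only if $\varsigma|\xi|>2\pi\sqrt L$. On that set, $p_\varsigma\le Ce^{-4L}p_{\varsigma/\sqrt2}$. The matrix of $g_{\varsigma/\sqrt2}$ has row sums at most $Cm$, so the form is at least $-Cme^{-4L}|z|^2$. Since $w_i\le1$ and $\sum_tc_t\le e^L$, we obtain $\operatorname{Re}A_\zeta\ge1/2$. Hence $\|A_\zeta^{-1}\|\le2$.

The identity $(A_\zeta^{-1})_{ij}=e^{\zeta\cdot(x_i-x_j)}(A_0^{-1})_{ij}$ holds for imaginary $\zeta$. By analytic continuation it holds for $|\operatorname{Re}\zeta|<\kappa$. Consequently,
$$|(A_0^{-1})_{ij}|\le2e^{-\kappa|x_i-x_j|}.$$
Thus $A_0^{-1}$ also inverts $A_0$ on bounded sequences, and in particular on periodic ones. This gives
$$S(x,j)=\sum_i\sum_{j'}k'(x-x_i)\sqrt{w_iw_j}\,(A_0^{-1})_{ij'},$$
where $i$ runs over the extended inputs and $j'$ over the copies of $j$. Now use $k'(x)\le2e^Le^{-2\kappa|x|}$ and $1/\kappa\le2\sqrt L$. Summation yields
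$$|S(x,j)|\le e^{2L}e^{-\kappa\operatorname{dist}(x,x_j)/2}.$$
At distance at least $L^3\sigma$, this is at most $e^{2L-L^{5/2}/4}\le e^{-L^2}$. ■

*Proof of Lemma 3:* For a width $\varsigma\ge H$, we have $(2\pi|k|)^{2T}\le T!\,(8/H^2)^Te^{\pi^2\varsigma^2|k|^2/2}$. Also $\sum_k\widehat G_\varsigma(k)e^{\pi^2\varsigma^2|k|^2/2}\le C$. By the Cauchy–Schwarz inequality, every $T$th directional derivative of $g$ is at most $Ce^{L/2}\sqrt{T!}\,(3/H)^T\|g\|_{K'}$. The Taylor remainder is therefore at most
$$Ce^{L/2}(3\sqrt d)^T(T!)^{-1/2}\|g\|_{K'}\le e^{-L^2}\|g\|_{K'}.\qquad■$$

## Appendix B. Proof of Proposition 1

Write $f=f_\rho$. Replace the labels at each $x_i$ by their average, with weight $w(x_i)$. This does not change $F$. Given the inputs, the averaged noise variables $\epsilon_i$ are independent and have variance at most $1$. If $\nu=2$, their variance on $U_t$ is also at most $lm_t/m$, and $Em_t=m|U_t|$. Put $\|g\|_m^2=m^{-1}\sum_ig(x_i)^2$. The asserted bound is at least $1/m$, so we discard errors of order $m^{-2}$.

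*Step 1: Geometry of the weights.* Set $\eta_l=0$. Let $\Omega_t$ be the set of points for which $t$ is the least index with $\eta_t<1$. These sets partition the torus, and
$$c_tw\ge\Gamma^{1/2}\quad\text{on }\Omega_t.\tag{7}$$
Let $Q\in\mathcal D_{j_t}$ contain a point $x\in\Omega_t$, and let $Q^*$ be the closed $L^3\sigma_t$-neighborhood of $Q$. All points of $Q^*$ are within $2D_t/L$ of $x$. If $t<l$, then $\operatorname{dist}(x,Z_t)>2D_t$, so $Q^*$ stays at distance more than $D_t$ from $Z_t$. It follows that $Q^*\subset V_t$ and that $\eta_{t'}=0$ on $Q^*$ for $t'>t$. Both statements are trivial if $t=l$.

The sum $\sum_{t'}\eta_{t'}$ varies by at most $8/L$ on $Q^*$. Hence $w$ varies there by a factor of at most $2$. Put $t^*=t$ if $\eta_t$ vanishes on $Q^*$, and $t^*=t+1$ otherwise. The definitions give
$$Q^*\subset U_{t^*},\qquad w\sum_{t'>t^*}c_{t'}\le2\Gamma^{-1/2}\ \text{ on }Q^*.\tag{8}$$

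*Step 2: Error decomposition.* Let $S_t$ be the smoother of $\sum_{t'\ge t}c_{t'}G_{\sigma_{t'}}$, and let $u=b+\sum_{t'<t}f_{t'}$. By (3), at the inputs,
$$F-f=(I-S_t)(u-P_{j_t}f)-(I-S_t)(f-P_{j_t}f)+S_t\epsilon.\tag{9}$$
We use (9) on $\Omega_t$. For a cell $Q$ as in Step 1 and a vector $v$ supported in $Q^*$, (4) gives
$$\sum_{x_i\in Q}(S_tv)(x_i)^2\le8|v|^2.\tag{10}$$

*Step 3: The coarse components.* By Lemma 1, $\widehat u(0)=\widehat F(0)$. For $k\ne0$,
$$\widehat u(k)=\frac{\sum_{t'<t}c_{t'}\widehat G_{\sigma_{t'}}(k)}{\widehat K(k)}\,\widehat F(k).$$
The multiplier is at most $1$. If $|k|>1/\sigma_t$ and $\varrho=\sigma_{t'}/\sigma_t\ge(\ln m)^{t-t'}$, then
$$\frac{c_{t'}\widehat G_{\sigma_{t'}}(k)}{c_t\widehat G_{\sigma_t}(k)}=\Gamma^{t-t'}\varrho^de^{-\pi^2(\varrho^2-1)\sigma_t^2|k|^2}\le2^{t'-t}e^{-\pi^2\sigma_t^2|k|^2}.$$
Therefore $\|u\|_{G_{\sigma_t}}^2\le C\sigma_t^{-d}\|F\|_2^2$. Since $P_{j_t}f$ has degree at most $2/\sigma_t$, we also have $\|P_{j_t}f\|_{G_{\sigma_t}}^2\le C\sigma_t^{-d}$. By (4), (7) and $\sigma_t^{-d}\le m$, the first term of (9) contributes at most $Cm^{-5}(\|F\|_2^2+1)$ to $\|F-f\|_m^2$.

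*Step 4: The bias.* Put $g=f-P_{j_t}f$. By Lemma 2, the values of $g$ outside $Q^*$ have a negligible effect on $S_tg$ in $Q$. By (10), the second term of (9) contributes at most $Cm^{-1}\sum_{x_i\in Q^*}g(x_i)^2$ on $Q$. The sets $Q^*$ lie in $V_t$ and overlap at most $CL^{3d}$ times. The expected total is thus $\lesssim\|g\|_{L^2(V_t)}^2$.

*Step 5: The noise.* By Lemma 2, on $Q$ it suffices to consider the matrix $B=(S_t(x_i,j))$ with $x_i\in Q$ and $x_j\in Q^*$. By (10), $\|B\|^2\le8$.

By (4), the function $S_te_j$ has squared RKHS norm at most $w(x_j)$. By (8), its components with index above $t^*$ sum to at most $C\Gamma^{-1/4}$ in sup norm. By Lemma 3, the sum of its other components is within $e^{-L^2}$ of a polynomial of degree less than $T$ on each subcell of side $\sigma_{t^*}$. Hence all columns of $B$ lie within Euclidean distance $Cm^{-2}$ of one subspace of dimension at most $T^d(\sigma_t/\sigma_{t^*})^d$. Projecting onto this subspace and its complement gives
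$$\|B\|_{\rm HS}^2\lesssim(\sigma_t/\sigma_{t^*})^d.$$
At most $|U_{t^*}|\sigma_t^{-d}$ cells of $\mathcal D_{j_t}$ have a given value of $t^*$. By (8), the noise variance on their neighborhoods is at most $1$, and at most $lm_{t^*}/m$ if $\nu=2$. Summing over cells and levels, the third term of (9) contributes $\lesssim m^{-1}\sum_t|U_t|^\nu\sigma_t^{-d}$ in expectation.

*Step 6: From the empirical norm to $L^2$.* Consider the trigonometric polynomials of degree at most $2^J$ in each variable. They form a space of dimension $n\le Cm/L^2$ with an orthonormal basis whose squares sum to $n$. By [18, Th. 1], all its elements satisfy $\|g\|_2^2\le2\|g\|_m^2$, except with probability $2ne^{-cm/n}\le e^{-cL^2}$. The exceptional event is negligible by the sup-norm bound of Lemma 1.

The function $P_{j_l}f$ belongs to this space. Since $\sigma_l2^J\ge L^2$, the Fourier tail of $F$ outside it is at most $e^{-L^2}|y|$ in sup norm. Consequently,
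$$E\|F-f\|_2^2\le CE\|F-f\|_m^2+C\|f-P_{j_l}f\|_2^2+Cm^{-2}.$$
Insert Steps 3–5, and absorb the term $Clm^{-5}E\|F-f\|_2^2$ into the left side. ■

## Appendix C. Proofs of Theorems 1 and 2

*The pilot.* The variables $\tilde y_i\psi_j(x-\tilde x_i)$ have mean $\Delta_jf_\rho(x)$. Their $n$th absolute moments are at most $n!\,C^n2^{jd(n-1)}$ for $n\ge2$. By Bernstein's inequality, for $j\le J$ their average deviates by more than $\tau2^{jd/2}/2$ with probability at most $2e^{-cL}$. The deviation is a trigonometric polynomial of degree at most $2^{j+1}$. Its supremum is therefore at most twice its maximum on a grid of $C2^{jd}$ points. Hence, with probability at least $1-e^{-cL}$,
$$|\tilde\theta_Q-\theta_Q|\le\tau\quad\text{for all }Q\in\mathcal D_j,\ j\le J.$$
The bound of Proposition 1 is always $\lesssim1$, so we may assume this event. A significant cell then has $\theta_Q>\tau$ and $\theta_Q/2\le\tilde\theta_Q\le2\theta_Q$. Any other cell with $j\le J$ has $\theta_Q\le3\tau$.

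For $Q\in\mathcal D_i$, boundedness gives $\theta_Q^2\le C2^{-id}$. The blocks $\Delta_i$ have boundedly overlapping spectra. Thus, whenever $2^{-jd}\lesssim1/m$,
$$\|f_\rho-P_jf_\rho\|_2^2\le C\sum_{i>j}\sum_{Q\in\mathcal D_i}\theta_Q^2\lesssim\mathcal I_m(f_\rho).\tag{11}$$
Apply (11) with $j=J$, and the Cauchy–Schwarz inequality to the blocks $j_t<j\le J$. For each $t\le l$, we obtain
$$\|f_\rho-P_{j_t}f_\rho\|_{L^2(V_t)}^2\lesssim\sum_{Q\in\mathcal D_{j_t}\text{ unmarked}}e_t(Q)^2+\mathcal I_m(f_\rho).\tag{12}$$

*The Besov ball.* We have $\Delta_jf=P_{j+1}\Delta_jf$, and the kernel of $P_{j+1}$ is bounded by $C2^{jd}(1+2^j\operatorname{dist}(x,0))^{-d-1}$. Jensen's inequality gives
$$\sum_{Q\in\mathcal D_j}\sup_Q|\Delta_jf|^p\le C2^{jd}\|\Delta_jf\|_p^p.$$
So $\mathcal B$ is uniformly bounded, and for $f_\rho\in\mathcal B$,
$$\sum_{Q\in\mathcal D_j}\theta_Q^p\le C2^{-j\delta p}.\tag{13}$$
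It follows that
$$\mathcal I_m(f_\rho)\le C\sum_j\min\{2^{jd}/m,\ m^{p/2-1}2^{-j\delta p}\}+1/m\le CR_\infty.\tag{14}$$

*Proof of Theorem 1:* For $t<l$, every unmarked cell has score zero. For $t=l$, (11) applies because $\sigma_l^d\lesssim1/m$. All bias terms in Proposition 1 are therefore $\lesssim\mathcal I_m(f_\rho)$.

There are at most $m\mathcal I_m(f_\rho)$ significant cells, and each marked cell contains one. Thus $\#Z_t\le lm\mathcal I_m(f_\rho)$. Since $\sigma_t/\sigma_{t+1}\le2\ln m$, we get $|U_{t+1}|\sigma_{t+1}^{-d}\lesssim m\mathcal I_m(f_\rho)$. Also $\sigma_1=1$. Proposition 1 and (14) complete the proof. ■

*The optimal widths.* Write $R=R_{l,\nu}$ and $\gamma=\gamma_{l,\nu}$. For $1\le t\le l+1$, set
$$h_1=m^{-1/(2r+d)},\qquad h_t=h_1^{u_t},\qquad u_t=1+\frac{\nu\gamma}a\sum_{i=0}^{t-2}(\nu s/a)^i.$$
Then $u_{t+1}=1+\nu(su_t-r)/a$, and (5) says that $\delta u_l=r$. For $1\le t\le l$, put $k_t=(h_t^\delta R^{-1/2})^{d/a}$ and $v_t=k_th_t^d$. Using $R=h_1^{2r}=h_1^{-d}/m$, we find $v_t=h_1^{d(su_t-r)/a}\le1$ and
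$$k_1\ge\dots\ge k_l=1,\qquad h_t^{2\delta}k_t^{-2a/d}=R,\qquad\frac{v_t^\nu h_{t+1}^{-d}}m=R.\tag{15}$$
Condition (6) gives $h_t/h_{t+1}\ge h_1/h_2\ge L^{10}$ and $l\le C\ln\ln m$. Moreover, $h_l=R^{1/(2\delta)}\ge R_\infty^{1/d}$.

*Proof of Theorem 2:* Take the dyadic width $\sigma_t\in(h_t/2,h_t]$ and the budget $k_t$. These meet the requirements of Algorithm 1. By (13) and $p\le2$, we have $\sum_Qe_t(Q)^p\le C\sigma_t^{\delta p}$.

Removing the $k$ largest entries of a vector $e$ leaves squared Euclidean norm at most $(k+1)^{1-2/p}\|e\|_p^2$. Use this with $k=\lfloor k_t\rfloor$ for $t<l$, and with $k=0$ for $t=l$. By (12), (14) and (15), each bias term is $\lesssim R$.

Finally, $\#Z_t\le lk_t$, so $|U_{t+1}|\lesssim v_t$. By (15) and $h_1^{-d}/m=R$, each variance term is $\lesssim R$. ■

## Appendix D. Proof of Proposition 2

Let $S$ be the smoother of the widths at most $\sigma$, with $S=0$ if there are none. Let $u$ be as in (3). Put $\varrho=L^3\sigma$, and let $S^\circ(x,j)$ equal $S(x,j)$ if $\operatorname{dist}(x,x_j)<\varrho$ and zero otherwise. Let $\pi_y$ be the Taylor polynomial of $u$ of degree less than $T$ at the center of $Q$. The map $y\mapsto\pi_y$ is linear and has rank at most $T^d$. Define
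$$F^\circ=\pi_y+S^\circ(y-\pi_y).$$
By (4), $|S(x,j)|\le Ce^{L/2}$. Lemmas 1–3 therefore give $|F(x)-F^\circ(x)|\le e^{-L^2/2}|y|$ at every $x$ whose $\varrho$-neighborhood lies in $Q$. Since $E|y|^2\le Cm$, it suffices to bound the error of $F^\circ$ on a set of such points.

Put $v=f_\rho-\pi_{Ey}$ and $V=\sup_Q|v|$. Along the first coordinate, $f_\rho$ takes the values $\pm A$ alternately at $2T$ or more points. The polynomial has degree less than $T$, so $V\ge A$. Markov's inequality for polynomials then gives $|\nabla v|\le CT^2V/H$ on $Q$. Hence $|v|\ge V/2$ on a subcube of side $H/(CT^2)$.

Inside this subcube, at distance at least $\varrho$ from its boundary, choose a cube $Q'$ of side $2\varrho\mu$. Here $\mu$ is an integer with $\varrho\mu\ge cH/T^2$. Since $\sigma\le HL^{-10}$, we have $\mu^d\ge8T^d$.

Consider any translate of the lattice $2\varrho\mathbb Z^d$. It has $\mu^d$ points in the half-open cube $Q'$, and their open $\varrho$-neighborhoods are disjoint subsets of $Q$. At least half of these neighborhoods contain at most $n_0=2\bar n/\mu^d$ inputs. Among the corresponding lattice points, one of the following alternatives holds at $\mu^d/4$ or more points.

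1) *The row $S^\circ(x,\cdot)$ has squared norm at most $1/(16n_0)$.* By the Cauchy–Schwarz inequality, $|S^\circ v(x)|\le V/4$. Thus
$$|EF^\circ(x)-f_\rho(x)|=|v(x)-S^\circ v(x)|\ge A/4.$$

2) *The row has squared norm greater than $1/(16n_0)$.* These rows have disjoint supports and are therefore orthogonal. The matrix taking $y$ to the values of $F^\circ$ at these points differs from their matrix by rank at most $T^d$. By the Eckart–Young theorem, its squared Frobenius norm is at least
$$\frac{\mu^d/4-T^d}{16n_0}\ge\frac{\mu^d}{128n_0}.$$
This squared norm is the sum of the variances of the values.

In either case, the sum of $E|F^\circ(x)-f_\rho(x)|^2$ over the lattice points is at least $c\mu^d\min\{A^2,\mu^d/\bar n\}$. Integrate over the translates in $[0,2\varrho)^d$. The claim follows from $(\varrho\mu)^d\gtrsim|Q|$ and $\mu^d\gtrsim|Q|/\sigma^d$. ■

## Appendix E. Proof of Theorem 3

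Use $h_t,k_t,v_t$ from Appendix C, and add $h_0=1/(3l+3)$, $k_0=1$ and $v_0=h_0^d$. For all $0\le t\le l$, we then have $h_t/h_{t+1}\ge L^{10}$ and
$$h_t^{2s}v_t^{1-2/p}\gtrsim R,\qquad v_t^\nu h_{t+1}^{-d}/m\gtrsim R.\tag{16}$$

*The target.* Divide the torus into $l+1$ slabs of width $3h_0$. Since $v_t\le1$, slab $t$ has room for $k_t'$ disjoint cubes of side $3h_t$, where $1\le k_t'\le k_t$ and $k_t'\gtrsim k_t$. On each cube put a cosine of amplitude $A_t$ and period $h_t/T$ in the first coordinate. Multiply it by a rescaled smooth cutoff that is supported in the cube and equals $1$ on the central cube of side $h_t$. Let $g_t$ be the sum of these functions.

Fix an integer $n>s$. Then $\|g_t\|_p\le CA_tv_t^{1/p}$, and the $n$th derivatives of $g_t$ have $L^p$ norm at most $CA_t(T/h_t)^nv_t^{1/p}$. Hence
$$2^{js}\|\Delta_jg_t\|_p\le CA_tv_t^{1/p}\,2^{js}\min\{1,(2^{-j}T/h_t)^n\}\le CA_t(T/h_t)^sv_t^{1/p}.$$
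Choose $A_t=c(h_t/T)^sv_t^{-1/p}/(l+1)$ with $c$ small. Then $f_\rho=\sum_{t=0}^lg_t$ belongs to $\mathcal B$.

*The number of inputs in the cubes.* In the active case, at least half of the central cubes of each level $t$ contain at most $\bar n_t=4m/k_t'$ inputs.

In the passive case, apply Markov's inequality to the total count at each level, and take a union bound. With probability at least $1/2$, at every level at least half of the central cubes contain at most $\bar n_t=4(l+1)mh_t^d$ inputs. Restrict to this event. In both cases,
$$h_t^d/\bar n_t\gtrsim v_t^{\nu-1}/m.$$

*The missing width.* Condition on the configuration. The $l+1$ intervals $(h_{t+1},h_t)$, $0\le t\le l$, are disjoint, so one of them contains none of its widths. For this $t$, apply Proposition 2 with $H=h_t$ and $\sigma=h_{t+1}$ to the cubes just selected. Summing over them and using (16), we obtain
$$E\|F-f_\rho\|_2^2\ge L^{-C}\min\Big\{v_tA_t^2,\frac{v_t^\nu h_{t+1}^{-d}}m\Big\}-m^{-2}\gtrsim R.$$
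Averaging over the configuration completes the proof. ■
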